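\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Arg}{Arg}

\title{\LARGE\bf A Single Range-Free Steering Law for Unicycles\\ with Constant and Actuated Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrator forwarding in polar coordinates has led to separate steering laws for actuated and for constant forward velocity. The latter use the range and the speed, and require the target to be initially ahead. We construct one law for both problems. It depends only on the two unwrapped angles and is bounded by a prescribed $\Omega$. With the velocity $v=k\rho\cos\gamma$, for unknown time-varying $k$ in a given compact subinterval of $(0,2\Omega)$, it is globally asymptotically stabilizing in polar coordinates. With an unknown speed that is constant, or varies within a known ratio, it parks in finite time from every initial state, provided the vehicle may pass through the target before parking. No such passage occurs from sufficiently distant starts. The law is H\"older continuous with any prescribed exponent below one. For bounded continuous laws of the angles alone, we show that the gain limit $2\Omega$, the loss of Lipschitz continuity, and the passages are all unavoidable.
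\end{abstract}

\section{Introduction}
Polar coordinates allow the unicycle to be parked by static feedback, as shown globally by Aicardi et al.~\cite{aicardi}. Restrepo et al.~\cite{restrepo} obtained exponential stability with a strict control Lyapunov function (CLF). Todorovski et al.~\cite{partI} developed a modular framework, in which the steering depends on the polar angle $\delta$ and the line-of-sight (LoS) angle $\gamma$, but not on the range $\rho$. Kim et al.~\cite{partII} added inverse optimal, bounded, and fixed-time designs. All of these slow the vehicle down near the target.

Krsti\'c et al.~\cite{source} applied integrator forwarding with both actuated and constant velocity. In the first case, their GloFo and BoFo laws \cite[Thms.~1, 2]{source} give global asymptotic stability (GAS), for $\gamma\in\R$ and $|\gamma|<\pi$, respectively. These laws are unbounded and use the exact velocity gain. In the second case, that of the Dubins vehicle, \cite[Thms.~3, 4]{source} and their backstepping counterparts in \cite{half} park in finite time. They are not modular, since they contain the factor $v/\rho$, and they require $|\gamma(0)|<\pi/2$.

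Xiao et al.~\cite{xiao} have since reached a target pose in finite time with bounded curvature, from almost every initial pose, using the full position. Patra et al.~\cite{patra} use the range to capture an evader with a bounded turn rate, but do not assign the final heading. Without the range, steering in proportion to the bearing need not even reach the target \cite{dovrat}. Closest to our information structure is the bearings-only sliding-mode guidance law of \cite{kimleekim}, which controls the impact angle when the target stays within the seeker's field of view.

In this paper we solve both problems of \cite{source} with one bounded modular law. Theorem~\ref{thm:act} gives GAS on both state spaces, with finite-time convergence of the angles, for unknown velocity gains below twice the steering bound. Theorem~\ref{thm:dub} gives deadbeat parking from every initial state, with neither range nor speed measured, if passages through the target are allowed. Unlike the laws in \cite{source}, ours is not Lipschitz at $\delta=\gamma=0$. Theorem~\ref{thm:nec} shows that no bounded continuous modular law escapes these three restrictions.

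The design draws on forwarding with saturations \cite{teel,mazenc} and on fractional-power finite-time feedback \cite{bhat}. Prescribing $\gamma$ as a bounded function of $\delta$ is also known \cite{restrepo,kimleekim}. The new ingredient is a substitute for the range measurement. A vehicle whose approach fails must have been near the target, so a long, nearly straight leg is certain to take it far away, and its next approach succeeds. We produce that leg by lowering the gain on certain intervals of headings.

\section{Modular Steering of the Unicycle}
Consider $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=\omega$. With $x=-\rho\cos\delta$, $y=-\rho\sin\delta$, and $\gamma=\delta-\theta$, the model becomes
\begin{equation}\label{eq:model}
\dot\rho=-v\cos\gamma,\qquad \dot\delta=\frac v\rho\sin\gamma,\qquad \dot\theta=\omega .
\end{equation}
As in \cite{source}, the angles are real numbers and are not reduced modulo $2\pi$. We use the pairs $(\delta,\gamma)$ and $(\delta,\theta)$ interchangeably, and write $r_0=|\delta_0|+|\gamma_0|$. A \emph{modular law} is a continuous function $\omega(\delta,\gamma)$. Throughout, $|\omega|\le\Omega$, and all estimates hold for every Carath\'eodory solution.

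\subsection{Forward velocity}
The velocity is either actuated,
\begin{equation}\label{eq:act}
v=k(t)\rho\cos\gamma,\qquad 0<k_0\le k(t)\le 2q\Omega ,
\end{equation}
with $q\in(0,1)$, or unactuated,
\begin{equation}\label{eq:const}
0<v_0\le v(t)\le Rv_0 ,
\end{equation}
with $R\ge1$. The signals $k(t)$ and $v(t)$ are measurable. The steering design uses $q$ and $R$, but not $k_0$ or $v_0$. The Dubins vehicle is the case $R=1$.

\subsection{State spaces, stability and parking definitions}
Following \cite{source}, let $\mathcal S=\{\rho>0\}\times\R^2$ and $\mathcal S_1=\mathcal S\cap\{|\gamma|<\pi\}$. For $X=(\rho,\delta,\gamma)$, put
\[
|X|_{\mathcal S}=\rho+|\delta|+|\gamma|,\quad
|X|_{\mathcal S_1}=\rho+|\delta|+2\tan\tfrac{|\gamma|}2 .
\]

\begin{definition}[\cite{source}]
The origin is GAS on $\mathcal Q\in\{\mathcal S,\mathcal S_1\}$ if solutions starting in $\mathcal Q$ stay there and satisfy $|X(t)|_{\mathcal Q}\le\beta(|X_0|_{\mathcal Q},t)$ for some $\beta\in\mathcal{KL}$. A strict CLF on $\mathcal S$ is a positive definite, radially unbounded $C^1$ function on $\{\rho\ge0\}\times\R^2$ whose derivative can be made negative at each $X\ne0$ by a choice of $(v/\rho,\omega)$.
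\end{definition}

Under \eqref{eq:const}, the vehicle can reach $\rho=0$ at a finite time $t_1$. Then $x+iy=\int_{t_1}^t ve^{i\theta}\,d\tau$. For $0<|t-t_1|\le1/(2\Omega)$ this is nonzero, and
\begin{equation}\label{eq:volterra}
\delta(t)=\theta(t_1)+m\pi+\Arg\frac{\int_{t_1}^t ve^{i(\theta-\theta(t_1))}d\tau}{t-t_1},
\end{equation}
where the integer $m$ is even before $t_1$ and odd after it. Thus $\gamma(t_1^-)\in2\pi\mathbb Z$.

\begin{definition}\label{def:park}
The vehicle \emph{parks} at time $T$ if $X(t)\to0$ as $t\uparrow T$. The motion then ends. Any other time $t_1$ with $\rho(t_1)=0$ is a \emph{passage}. At a passage, $(x,y,\theta)$ is continuous and $\gamma(t_1^+)=\gamma(t_1^-)\pm\pi$, with either sign allowed.
\end{definition}

The two signs correspond to narrowly missing the target on either side. Substituting \eqref{eq:volterra} in $\dot\theta=\omega$ gives a Volterra equation for $\theta$ on each side of $t_1$. On the set of $\Omega$-Lipschitz functions $\theta$ with a given $\theta(t_1)$, the last term of \eqref{eq:volterra} is $2$-Lipschitz in the supremum norm, because the integrand has real part at least $v/2$. By Schauder's theorem, a local solution exists for each $\theta(t_1)$ and $m$. By Gronwall's inequality, it is unique if the law is locally Lipschitz. Passages are at least $1/(2\Omega)$ apart, so every solution can be continued until it parks, or else for all time.

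\section{Range-Free Forwarding Controller}
\subsection{The steering law}
Fix $\alpha\in(0,1)$ and put $\lambda=(3+\alpha)/4$. Define
\begin{equation}
s=\min\{|\delta|,1\},\qquad \varphi(\delta)=\tfrac18 s^{\lambda}\sgn\delta ,
\end{equation}
and note that
\[
\Phi(r):=\int_0^r\frac{d\sigma}{\varphi(\sigma)}\le\frac{32}{1-\alpha}+8r,\qquad r\ge0 .
\]
Let $\psi$ be the inverse of $\delta\mapsto\delta+\varphi(\delta)$. It is odd, increasing and $1$-Lipschitz, and $\theta-\psi(\theta)=\varphi(\psi(\theta))$. The forwarding transformation is
\begin{equation}
\zeta=\delta-\psi(\theta).
\end{equation}
With $w=32\zeta$, and $\sat$ the projection onto $[-1,1]$, let
\begin{equation}
F=\sat\left(w\max\{|w|,s\}^{\alpha-1}\right),
\end{equation}
where $F=0$ at the origin. Next, choose the constants
\begin{equation}\label{eq:constants}
\begin{aligned}
N&=\lceil 1/(1-q)\rceil\ge2, & \Theta&=7\pi N,\\
D&=Re^{\Phi(\Theta)}+(R+1)\Theta, & \varepsilon&=1/(32D).
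\end{aligned}
\end{equation}
The intervals $(\frac12,\frac54)+2\pi Nj$, $j=0,1,\dots$, are called \emph{windows}, and the intervals between consecutive windows are called \emph{gaps}. Let $b:\R\to[0,1]$ vanish outside the windows, equal $1$ on each $[\frac34,1]+2\pi Nj$, and interpolate linearly in between. Let $h(\gamma)=\min\{1,\max\{0,1+32\gamma\}\}$ and
\begin{equation}
G=1-(1-\varepsilon)\left[b(\theta)h(\gamma)+b(-\theta)h(-\gamma)\right],
\end{equation}
so that $\varepsilon\le G\le1$. The Range-Free Forwarding (RaFo) controller is
\begin{equation}\label{eq:law}
\boxed{\ \omega=\Omega\,G\,F\ }
\end{equation}
Neither $G$ nor $F$ depends on $\Omega$. The analysis also uses
\begin{equation}\label{eq:z}
z=\gamma+\varphi(\delta)=\zeta+\varphi(\delta)-\varphi(\delta-\zeta).
\end{equation}

\begin{lemma}\label{lem:law}
The law \eqref{eq:law} is odd, bounded by $\Omega$, $\alpha$-H\"older on $\R^2$, and locally Lipschitz away from the origin. Moreover:
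\begin{enumerate}
\item[(a)] $\omega$, $\zeta$ and $z$ have the same sign, and $|F|\ge\min\{1,|w|\}$. If $|\gamma|\ge\frac14$, then $F=\sgn\gamma$.
\item[(b)] If $|z|\ge|\varphi(\delta)|$, then $|w|\ge2s$ and
\[|F|=\min\{1,|w|\}^\alpha\ge\min\{1,2|\delta|\}^\alpha .\]
\item[(c)] If $\theta z\le0$, then $G=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(w,s)\mapsto w\max\{|w|,|s|\}^{\alpha-1}$ is homogeneous of degree $\alpha$ and locally Lipschitz away from zero, hence $\alpha$-H\"older. The functions $w,s,G$ are Lipschitz, $F$ and $G$ are bounded, and $w=s=0$ only at the origin. This gives the regularity.

Part (a) follows from \eqref{eq:z}, the definition of $F$, and $|\zeta-\gamma|\le\frac18$. For (b), suppose $|w|<2s$ and, by symmetry, $\delta>0$. Then $|\zeta|<s/16\le\varphi(\delta)/2$. Since $\varphi(\sigma)$ is nondecreasing and $\varphi(\sigma)/\sigma$ is nonincreasing for $\sigma>0$,
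\[
|\varphi(\delta)-\varphi(\delta-\zeta)|\le\varphi(\delta)|\zeta|/\delta\le\varphi(\delta)/16 .
\]
By \eqref{eq:z}, $|z|<\varphi(\delta)$, which proves (b). For (c), if $G<1$ and $\theta>0$, then $\theta>\frac12$ and $\gamma>-\frac1{32}$. Hence $\delta>\frac14$, $\varphi(\delta)>\frac1{32}$, and $z>0$.
\end{proof}

\subsection{Angular dynamics}
In the lemmas below we rescale time so that $\Omega=1$. Consider, with $\omega$ from \eqref{eq:law},
\begin{equation}\label{eq:ang}
\dot\delta=\kappa(t)\sin\gamma,\qquad \dot\theta=g(t)\,\omega .
\end{equation}
Here $\kappa$ and $g\ge1$ are measurable and locally bounded. On each compact time interval, $\kappa$ is assumed to have a positive lower bound at the times when $|\gamma|\le\frac12$. The model \eqref{eq:model} has $\kappa=v/\rho$ and $g=1$. The factor $g$ is needed once, for a change of time.

Partition the nonzero angular states into
\begin{align*}
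O^+&=\{\theta\ge0,\ z>0\},& I^+&=\{\theta>0,\ z\le0\},\\
O^-&=-O^+,& I^-&=-I^+ .
\end{align*}
A maximal time interval spent in one of $O^\pm$ is an \emph{outbound phase}, and in one of $I^\pm$ a \emph{return phase}. The quantity $|\theta|$ increases in the former and decreases in the latter, where $G=1$. Define the \emph{band}
\[
\mathcal B=\{\delta\ne0,\ 1\le-\gamma/\varphi(\delta)\le2\}\subset I^+\cup I^- .
\]
Since the law is odd, we treat only $O^+$ and $I^+$ in the proofs.

\begin{lemma}\label{lem:phases}
The solutions of \eqref{eq:ang} have the following properties.
\begin{enumerate}
\item[(a)] Away from the origin, phases do not accumulate, and they occur in the cyclic order $O^+,I^+,O^-,I^-$. An outbound phase can end only in $\mathcal B$.
\item[(b)] While $|\kappa|s^{(1-\alpha)/2}\le2$, a solution can leave $\mathcal B$ only by reaching the origin.
\item[(c)] A solution that reaches the origin stays there.
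\end{enumerate}
\end{lemma}

\begin{proof}
(a) Where $z\ne0$, $\theta$ is strictly monotone in the direction of $\sgn z$. A state with $z=0<\theta$ has $\delta>0$ and $-\frac18\le\gamma<0$, and lies in $\mathcal B$. Near it, $\dot\delta$ is negative and bounded away from zero, while $\dot\theta$ is small. Hence $z=\delta+\varphi(\delta)-\theta$ strictly decreases. Each boundary between the four sets is therefore crossed in one direction only.

(b) Let $\delta>0$. By (a), the edge $z=0$ is crossed inward. On the edge $\gamma+2\varphi(\delta)=0$, Lemma~\ref{lem:law} gives $-\dot\theta\ge s^\alpha$. Using $\varphi'\le\varphi/\delta$, we obtain
\begin{align*}
\tfrac d{dt}(\gamma+2\varphi)&\ge s^\alpha-|\kappa|\left(2\varphi+4\varphi^2/\delta\right)\\
&\ge s^\alpha-\tfrac5{16}|\kappa|s^{(1+\alpha)/2}\ge\tfrac38s^\alpha .
\end{align*}
By continuity, this derivative is also positive near the edge.

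(c) Otherwise, a solution is zero at some $t_0$ and nonzero on $(t_0,t_1]$. Take $t_1$ so close to $t_0$ that $|\gamma|\le\frac12$ and (b) applies. In $\mathcal B$, $|\delta|$ is positive and decreasing, so the solution cannot be in $\mathcal B$ at times arbitrarily close to $t_0$. Thus $z$ has a fixed sign just after $t_0$, say $z>0$. Then $\theta>0$, $\delta>\psi(\theta)>0$, and $\dot\delta\le\kappa\delta$. Gronwall's inequality gives $\delta=0$, a contradiction.
\end{proof}

In $O^+$, $\gamma\le0$ implies $\gamma>-\frac18$ and $\dot\gamma<0$. A phase in $O^+$ therefore has a \emph{first stage}, with $\gamma>0$, followed by a \emph{second stage}, with $\gamma\le0$. Either may be absent. In the second stage $\delta$ decreases and $\delta\le\theta<\delta+\frac18$, so $\theta$ gains at most $\frac18$. In the first stage, Lemma~\ref{lem:law}(b) gives
\begin{equation}\label{eq:first}
\omega=1-(1-\varepsilon)b(\theta)\quad\text{whenever }\theta\ge\tfrac12 .
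\end{equation}

\begin{lemma}\label{lem:slow}
Suppose that $|\kappa|\le2q$ and $|\kappa\sin\gamma|\le q$, and that $\kappa\ge\kappa_0>0$ whenever $|\gamma|\le\frac12$. There are $a\in\mathcal K_\infty$ and $C>0$, depending only on $\alpha,q,R,\kappa_0$, such that, as long as these conditions hold, $|\delta|+|\gamma|\le a(r_0)$, and $\delta=\gamma=0$ for $t\ge C(1+r_0)$.
\end{lemma}

\begin{proof}
Put $c=\min\{\varepsilon,\kappa_0/2\}$, so that $|\dot\delta|\ge c|\gamma|$ for $|\gamma|\le\frac12$. By Lemma~\ref{lem:phases}, before reaching the origin the solution goes through at most the four pieces below, up to symmetry. Call $|\delta|+|\gamma|$ the size, and let $r$ be its value at the start of a piece. It suffices to show that each piece lasts at most $C(1+r)$ and keeps the size below $C(r+\varphi(r))$. The constant $C$ may change from line to line.

\emph{1) An initial phase in $I^+$.} Here $\gamma<0$ and $\delta<\theta\le r$. When $\gamma\le-\frac14$ we have $\dot\gamma\ge1-q$, so $|\gamma|\le\frac14$ after time $r/(1-q)$. Subsequently, $\dot\delta\le-c\varphi(\delta)$ while $\delta>0$, which lasts at most $\Phi(r)/c$. After that, $p=-\delta\in[0,\frac14]$ satisfies $\dot p\ge c\theta$. Also $\dot\theta\le-p$, by Lemma~\ref{lem:law}(a) and $|\zeta|\ge p$. Hence $\frac d{dt}\arctan(p/\theta)\ge c$, and the phase ends within a further $\pi/(2c)$. The size is at most $Cr$. For $r\ge\frac14$ this follows from $|\gamma|\le r$. For $r<\frac14$ it follows from $\frac d{dt}|\gamma|\le2|\gamma|$ and the bounded duration.

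\emph{2) The first stage in $O^+$.} Here $\delta\ge\gamma>0$, so
\[
\dot\delta\le q\min\{1,2\delta\}\le qF .
\]
Outside the windows, therefore,
\begin{equation}\label{eq:fall}
\dot\gamma\le-(1-q)\dot\theta\le-(1-q)\min\{1,2\delta\}.
\end{equation}
Consider first the times with $\theta<\frac12$. Those with $\gamma\ge\frac12$ total at most $\frac12$, because $\dot\theta\ge1$. On the remaining interval $\delta$ is nondecreasing, and so is at least the value of $\gamma$ at the start of that interval. By \eqref{eq:fall}, its length is at most $1/(2-2q)$.

For $\theta\ge\frac12$ we have $\dot\theta\ge\varepsilon$. The angle $\gamma$ cannot cross a multiple of $\pi$ upward, so it rises by at most $\pi$ in a window. By \eqref{eq:fall}, it falls by at least $(1-q)(2\pi N-\frac34)>3\pi/2$ across a gap. Hence at most $2+2r/\pi$ gaps are crossed, and the duration and the size are at most $C(1+r)$. If $r<(1-q)/4$, then \eqref{eq:fall} gives $\theta\le r+r/(1-q)<\frac12$ and $\gamma\le r$ throughout. The size is thus at most $Cr$ for all $r$.

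\emph{3) The second stage in $O^+$.} The size is at most $r+\varphi(r)$. The quantity $|\gamma|+\zeta=\varphi(\psi(\theta))\le\frac18$ is nondecreasing and starts at some $\chi>0$. Measure $t$ from the start of the stage. Then
\[
\tfrac d{dt}|\gamma|\ge c|\gamma|+\varepsilon\zeta\ge c\chi,\qquad
\dot\zeta\le\dot\delta\le-c^2\chi t .
\]
Since $0<\zeta\le\chi$ initially, the stage lasts at most $\sqrt2/c$.

\emph{4) The band.} The size is at most $r+2\varphi(r)$. Since $\frac d{dt}|\delta|\le-c\varphi(|\delta|)$, the origin is reached within $\Phi(r)/c$.
\end{proof}

\subsection{Global stabilization with actuated velocity}
\begin{theorem}\label{thm:act}
Let $\alpha,q\in(0,1)$, $R\ge1$ and $\Omega>0$. For the system \eqref{eq:model} with \eqref{eq:act} and \eqref{eq:law}, the origin is GAS on both $\mathcal S$ and $\mathcal S_1$, uniformly in $k(\cdot)$. There is $C=C(\alpha,q,R,k_0/\Omega)$ such that
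\begin{equation}\label{eq:settle}
\delta(t)=\gamma(t)=\omega(t)=0\quad\text{for }t\ge C(1+r_0)/\Omega .
\end{equation}
In addition,
\begin{equation}\label{eq:V}
V=\rho^2+\int_{\delta+\varphi(\delta)}^{\theta}(\psi(\sigma)-\delta)\,d\sigma+\int_0^\delta\varphi(\sigma)\,d\sigma
\end{equation}
is a strict CLF on $\mathcal S$. Its derivative along this closed loop is negative definite whenever $0<k\le\varepsilon\Omega/64$.
\end{theorem}

\begin{proof}
Take $\Omega=1$. Lemma~\ref{lem:slow} applies with $\kappa=k\cos\gamma$, $g=1$ and $\kappa_0=k_0/2$, and gives \eqref{eq:settle}. Since $\dot\rho=-k\rho\cos^2\gamma$, the range is positive and nonincreasing, and it decays at rate at least $k_0$ once $\gamma=0$.

For $\pi/2<|\gamma|<\pi$, both $\dot\delta$ and $-\omega$ have the sign of $-\gamma$. Solutions starting in $\mathcal S_1$ thus satisfy $|\gamma|\le\max\{|\gamma_0|,\pi/2\}$. They stay in $\mathcal S_1$, with
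\[
2\tan\tfrac{|\gamma|}2\le\max\left\{2\tan\tfrac{|\gamma_0|}2,\,2|\gamma|\right\}.
\]
On both spaces, GAS follows with
\[
\beta(r,t)=(r+2a(r))\,e^{k_0(C(1+r)-t)} .
\]

The first integral in \eqref{eq:V} is nonnegative, vanishes only for $z=0$, and tends to infinity with $|\theta|$ for bounded $\delta$. Hence $V$ is positive definite and radially unbounded. That integral equals $\int_0^\theta\psi+\int_0^\delta\psi^{-1}-\delta\theta$, so $V$ is $C^1$ and
\begin{equation}\label{eq:Vdot}
\dot V=-2k\rho^2\cos^2\gamma+\tfrac k2(\gamma+2\varphi)\sin2\gamma-\zeta\omega ,
\end{equation}
where $\varphi=\varphi(\delta)$. Note that $\zeta\omega\ge0$ and $\gamma(\gamma+2\varphi)=z^2-\varphi^2$. If $|z|<|\varphi|$, then $0<|\gamma|<\frac14$ and the middle term is negative.

If $|z|\ge|\varphi|$, the middle term is at most $k\min\{z^2,|z|\}$. We claim that in this case
\[
32\,\zeta F\ge\min\{z^2,|z|\}.
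\]
For $|w|\ge1$, we have $|F|=1$ and $|z|\le|\zeta|+\frac14\le9|\zeta|$. For $|w|<1$, Lemma~\ref{lem:law}(b) gives $|\delta|,|\delta-\zeta|\le|w|$. Then \eqref{eq:z} yields $|z|\le|w|^\lambda$, so $z^2\le|w|^{1+\alpha}=32\,\zeta F$. This proves the claim.

For $0<k\le\varepsilon/64$, the last two terms of \eqref{eq:Vdot} therefore have a negative sum unless $\delta=\gamma=0$. In that remaining case $\dot V=-2k\rho^2$.
\end{proof}

The first integral in \eqref{eq:V} is of the type used in \cite{coronpraly,qianlin} for non-Lipschitz virtual controls. Since $\varepsilon$ does not depend on $\Omega$, the function \eqref{eq:V} serves as a closed-loop Lyapunov function for any given $k$ once $\Omega$ is large. The tolerance to time-varying gains also allows the velocity to saturate.

\begin{corollary}
Let $\bar v>0$, $0<\bar k\le2q\Omega$, and $v=\bar v\sat(\bar k\rho\cos\gamma/\bar v)$. Under \eqref{eq:law}, every solution starting in $\mathcal S$ satisfies $(x,y,\theta)\to0$, with $|v|\le\bar v$ and $|\omega|\le\Omega$.
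\end{corollary}

Indeed, $\rho$ is nonincreasing, so this velocity has the form \eqref{eq:act} with $k_0=\min\{\bar k,\bar v/\rho_0\}$.

\section{Deadbeat Parking without Range Measurement}
\subsection{Parking from every initial state}
We now keep the law \eqref{eq:law} and let the velocity satisfy \eqref{eq:const}. The law involves only angles, so rescaling time and length gives $\Omega=v_0=1$ and $1\le v\le R$. In Lemmas~\ref{lem:out} and~\ref{lem:swing}, and in the three observations preceding them, we work on a compact time interval on which $(\delta,\theta)$ and its one-sided limits are nonzero.

First, passages preserve the order of the phases. In $O^+$, a passage can occur only in the first stage. It leads either to $\gamma\ge\pi$, and that stage continues, or to $\gamma=-\pi$ with $\theta>0$, and a phase in $I^+$ begins. In $I^+$, a passage has $\gamma(t_1^-)\le-2\pi$, so $z$ remains negative. Both one-sided limits of $z$ at a passage are nonzero, so there are still finitely many phases.

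Second, the integer
\[
n(t)=\min\{j\ge0:\ |\gamma(t)|\le(2j+1)\pi\}
\]
is nonincreasing. Indeed, $|\gamma|$ decreases wherever $\sin|\gamma|<0$, and a passage takes $\gamma$ from an even multiple of $\pi$ to an adjacent odd one. After any completed outbound phase, $n=0$.

Third, with $c_0=\cos\frac14$,
\begin{equation}\label{eq:range}
\dot\rho\le-c_0+(R+1)|\dot\theta|/G .
\end{equation}
This holds because $\dot\rho\le-c_0$ for $|\gamma|\le\frac14$, while $\dot\rho\le R$ and $|\dot\theta|=G$ otherwise.

\begin{lemma}\label{lem:out}
An outbound phase that starts with $n(t)=n$ changes $\theta$ by at most $2\pi Nn+\Theta$.
\end{lemma}

\begin{proof}
Consider the first stage in $O^+$. By \eqref{eq:first}, the interval $[\frac34,1]+2\pi Nj$ takes time $1/(4\varepsilon)$ to cross, and $\dot x\ge\cos1>\frac12$ on it. Hence
\begin{equation}\label{eq:leg}
x\text{ gains at least }4D\text{ across }[\tfrac34,1]+2\pi Nj .
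\end{equation}
On the rest of a window, $x$ also increases. In a gap, $\dot\theta=1$ and the distance traveled is at most $2\pi NR$. Thus the values of $x$ at the starts of successive gaps increase by at least $4D-2\pi NR>6\pi NR$.

If $\rho<4R$ at some time in a fully crossed gap, then $|x|\le4R+2\pi NR\le3\pi NR$ at its start. There is therefore at most one such gap. In every other fully crossed gap, $\dot\gamma\le-\frac34$, so $\gamma$ falls by at least $\frac34(2\pi N-\frac34)>2\pi$. As $\gamma$ stays nonnegative, $n(t)$ falls by at least one. So at most $n+1$ gaps are fully crossed, and $\theta$ gains at most $2\pi N(n+3)$. The second stage adds at most $\frac18$.
\end{proof}

A \emph{swing} is an outbound phase that starts with $\theta=0$ and $n=0$, together with the following return phase, if any. By Lemma~\ref{lem:out}, $|\theta|\le\Theta$ during a swing. A swing \emph{fails} if another phase follows it.

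\begin{lemma}\label{lem:swing}
A failed swing ends with $\rho\le D$. If it also starts with $\rho\le D$, then $|\theta|\le\frac98$ throughout it.
\end{lemma}

\begin{proof}
In $\mathcal B$ we have $\tan|\gamma|\ge\varphi(|\delta|)$, and hence
\[
\frac d{dt}\big(\ln\rho-\Phi(|\delta|)\big)
=\frac v\rho\left(\frac{\sin|\gamma|}{\varphi(|\delta|)}-\cos\gamma\right)\ge0 .
\]
Suppose the return phase of a swing starts in $\mathcal B$ with $\rho\ge Re^{\Phi(\Theta)}$. Since $|\delta|\le\Theta$ at that time, $\rho\ge R$ and $v/\rho\le1$ for as long as the solution is in $\mathcal B$. By Lemma~\ref{lem:phases}(b) it stays there, and the swing does not fail.

The return phase of any swing starts either in $\mathcal B$ or at a passage. For a failed swing, it therefore starts with
\begin{equation}\label{eq:near}
\rho<Re^{\Phi(\Theta)}<D .
\end{equation}
By \eqref{eq:range} with $G=1$, the quantity $\rho+(R+1)|\theta|$ decreases during this phase. The first claim follows from \eqref{eq:constants}.

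For the second claim, let the swing start in $O^+$ with $\rho\le D$. If its first stage ends with $\theta\le1$, then $\theta\le\frac98$ throughout. Suppose instead that the first stage continues past $\theta=1$. We show that this contradicts \eqref{eq:near}.

The coordinate $x$ increases while $0\le\theta\le\frac54$, so \eqref{eq:leg} gives $x\ge3D$ at $\theta=1$. At that time $\delta=1+\gamma\in[1,1+\pi]$ and $\cos\delta<0$. Hence $\delta\in(\pi/2,3\pi/2)$, and this persists while $x>0$. In particular, $\gamma>0$ and $x\ge3D$ until $\theta=\frac54$.

From then on, while $x>0$ and $\gamma\ge-\frac1{16}$, we have
\[
\tfrac54\le\theta\le\tfrac{3\pi}2+\tfrac1{16},\qquad \zeta=\gamma+\tfrac18\ge\tfrac1{16}.
\]
Thus $\theta$ lies in the first gap, the phase continues, and $\dot\theta=1$. This lasts less than $4$ time units, during which $x\ge3D-4R\ge2D$. Consequently, $\gamma$ reaches $-\frac1{16}$ with $\rho\ge2D$.

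For the rest of the outbound phase, $-\frac18<\gamma<0$ and
\[
\tfrac d{dt}(\rho\sin|\gamma|)=\omega\rho\cos\gamma\ge0 .
\]
The phase therefore ends with $\rho\ge2D\sin\frac1{16}/\sin\frac18\ge D$, contrary to \eqref{eq:near}.
\end{proof}

\begin{theorem}\label{thm:dub}
Let $\alpha,q\in(0,1)$, $R\ge1$ and $\Omega>0$, and apply \eqref{eq:law} to \eqref{eq:model}. There are $C>0$ and $a\in\mathcal K_\infty$, depending only on $\alpha,q,R$, such that the following holds for every $v_0>0$, every velocity satisfying \eqref{eq:const}, and all $\rho_0>0$, $\delta_0\in\R$, $\gamma_0\in\R$.
\begin{enumerate}
\item[(a)] After finitely many passages, possibly none, the vehicle parks in the sense of Definition~\ref{def:park} at a time
\begin{equation}\label{eq:T}
T\le1.04\,\frac{\rho_0}{v_0}+\frac C\Omega(1+r_0),
\end{equation}
and $\omega(t)\to0$ as $t\uparrow T$.
\item[(b)] If $\rho_0\ge(v_0/\Omega)e^{C(1+r_0)}$, then there is no passage, $|\delta|+|\gamma|\le a(r_0)$ on $[0,T)$, and $\delta=\gamma=\omega=0$ on a final time interval of positive length.
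\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $\Omega=v_0=1$.

(a) Let $(\delta,\theta)$ and its one-sided limits be nonzero on $[0,t_*]$. We first bound the total variation $\Lambda$ of $\theta$ on this interval. Before the first swing there are at most three phases: a return, an outbound, and a return phase. By Lemma~\ref{lem:out}, they contribute at most $|\theta_0|+2(2\pi Nn(0)+\Theta)$. The first and the last swings contribute at most $2\Theta$ each.

Every other swing fails and follows a failed swing. By Lemma~\ref{lem:swing}, these swings fill one time interval, with $|x|\le D$ at both ends and $\dot x\ge\cos\frac98>\frac25$ throughout. Its length is at most $5D$, and $|\dot\theta|\le1$. Altogether,
\[
\Lambda\le|\theta_0|+4\pi Nn(0)+6\Theta+5D\le C(1+r_0).
\]
Integrating \eqref{eq:range} with $G\ge\varepsilon$ gives
\begin{equation}\label{eq:tstar}
c_0t_*+\rho(t_*)\le\rho_0+(R+1)\Lambda/\varepsilon .
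\end{equation}
The supremum $\bar t$ of the admissible $t_*$ is thus finite, with $\bar t=0$ if $r_0=0$. The angles tend to zero at $\bar t$, since otherwise the interval could be extended.

If $\rho(\bar t)=0$, the vehicle parks at $\bar t$. If not, the angles stay at zero by Lemma~\ref{lem:phases}(c), and it parks within a further time $\rho(\bar t)$. Now \eqref{eq:T} follows from \eqref{eq:tstar} and $1<1/c_0<1.04$. The limit of $\omega$ follows from the continuity of the law.

(b) While $\rho>R/q$, use the time $\tau=\int_0^t v/(q\rho)\,dt'$. The angles then obey \eqref{eq:ang} with $\kappa\equiv q$ and $g=q\rho/v\ge1$. Let $a$ and $C_1$ be given by Lemma~\ref{lem:slow} for $\kappa_0=q$. Since $|d\ln\rho/d\tau|\le1$, the condition $\rho_0>(R/q)e^{C_1(1+r_0)}$ keeps $\rho$ bounded and above $R/q$ for $\tau\le C_1(1+r_0)$. The angles therefore satisfy the stated bound and vanish at a positive range. They remain zero by Lemma~\ref{lem:phases}(c). It remains to enlarge $C$.
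\end{proof}

The time bounds in \cite[Thms.~3, 4]{source} diverge as $|\gamma_0|\to\pi/2$, whereas \eqref{eq:T} is affine in $\rho_0$ and $r_0$. At constant speed no control parks before $\rho_0/v$, so the coefficient of the range is within four percent of the best possible. For a fixed initial state and speed, the condition in (b) can always be met by increasing $\Omega$.

\subsection{On the limits of modular steering}
\begin{theorem}\label{thm:nec}
Let $\omega$ be any modular law with $|\omega|\le\Omega$.
\begin{enumerate}
\item[(a)] If $v=k\rho\cos\gamma$ with a constant $k\ge2\Omega$, the origin is not GAS on $\mathcal S$ or on $\mathcal S_1$.
\item[(b)] If $v>0$ is constant and $\omega$ is locally Lipschitz, the initial states from which the vehicle can park form a set of measure zero in $\mathcal S$.
\item[(c)] If $v>0$ is constant, some solution has a passage.
\end{enumerate}
\end{theorem}

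\begin{proof}
(a) We have $\dot\gamma\ge\frac k2(\sin2\gamma-1)$. By the comparison principle, $\gamma_0=\pi/4$ implies $\gamma(t)\ge\pi/4$ for all $t$.

(b) Follow a parking solution backward from $T$. Near $T$ it solves the Volterra equation given by \eqref{eq:volterra}, with $\theta(T)=0$ and $m=0$, and so is unique up to a time shift. Uniqueness for \eqref{eq:model} determines it back to the last passage. There are two choices of the even integer $m$ before that passage, and each determines the solution back to the preceding one. Since each parking solution has finitely many passages, all of them lie on a countable union of $C^1$ curves.

(c) Solve the same Volterra equation backward from $t_1$, with $\theta(t_1)=1$ and $m=0$. This gives a solution in $\mathcal S$ that reaches $\rho=0$ with heading $1$.
\end{proof}

Combining the three theorems, with $q=k/(2\Omega)$ and $R=1$, gives an exact criterion.

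\begin{corollary}
Let $k,\Omega>0$ and $\alpha\in(0,1]$. An $\alpha$-H\"older modular law with $|\omega|\le\Omega$ that achieves both
\begin{itemize}
\item GAS on $\mathcal S$ for $v=k\rho\cos\gamma$, and
\item parking from all of $\mathcal S$, with passages allowed, for every constant $v>0$,
\end{itemize}
exists if and only if $\alpha<1$ and $k<2\Omega$.
\end{corollary}

The constants \eqref{eq:constants} were chosen to keep the proofs short. They make $\varepsilon$ extremely small and $C$ extremely large, and are not a practical tuning. The results assume exact measurement of the two angles.

\end{document}
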